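# A SHORT PROOF OF HERCEG'S CONVERGENCE THEOREM FOR THE VAOR–NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herceg gave three regions of relaxation parameters in which the VAOR–Newton method converges locally, provided that the Jacobian at the solution has positive diagonal and lies in one of four classes of H-matrices. We give a short, self-contained proof of this theorem. Two misprints in the statement are corrected, and the tacit assumption that the positive denominators of the method are continuous at the solution is made explicit. One induction over the rows gives contraction on a closed interval of the acceleration parameter, and the usual extrapolation step gives the rest.

AMS *Mathematics Subject Classification*: 65H10, 65F10

*Key words and phrases:* Nonlinear systems, accelerated overrelaxation, diagonal dominance.

## 1. Introduction

Let $x^*$ be a solution of the system
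$$Fx=0,$$
where $F:V\subset\mathbf R^n\to\mathbf R^n$ is Fréchet differentiable at the interior point $x^*$ of $V$. The VAOR–Newton method is a nonlinear version of the AOR method of Hadjidimos [9], with two parameters $\sigma$ and $\omega$. The main result of Herceg [11, Theorem 8] gives three regions of local convergence in the $(\sigma,\omega)$-plane for four classes of Jacobians $F'(x^*)$.

The proof in [11] uses four separate theorems to scale the Jacobian to a strictly diagonally dominant matrix. It then applies a convergence theorem for such matrices, quoted without proof from [2], [4]. The derivative of the iteration is taken from [8]. For linear systems, regions of this kind were studied by Martins [13], [14] and by Cvetković and Herceg [5], [6], [12]. The customary route is to bound the spectral radius by a maximum of quotients and to solve the resulting inequalities separately in several ranges of $\sigma$ and $\omega$.

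The proof below is shorter for three reasons.

* The lower and upper bounds for $\sigma$ in [11] are the two ends of one interval centred at $\omega/2$. The identity $|\sigma|+|\omega-\sigma|=\max\{|\omega|,|2\sigma-\omega|\}$ treats this interval at once, with no cases for the signs of these terms.
* One induction over the rows gives contraction on that interval, so no quotient bound has to be derived. The induction also covers the endpoints. The upper endpoint is asserted in [11, Theorem 8], but is excluded in the theorem from which that result is deduced.
* Three of the four scaling theorems reduce to the same inequality.

The only outside result used is Ostrowski's theorem on points of attraction, which [11] also uses.

The tools are classical. Induction over the rows is Sassenfeld's argument for the Gauss–Seidel method [17]. See [19] for a recent generalization and [18] for weighted maximum norms in the SOR method. As we recall, Cvetković and Herceg also applied criteria of Sassenfeld's type to the AOR method [3], [12]. The extrapolation step is that of Hadjidimos and Yeyios [10]. Our contribution is the arrangement of the argument, including the treatment of the endpoints. We know of no shorter proof, though we have not seen the dissertations [2], [8].

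## 2. Notation and definitions

Put $N=\{1,\dots,n\}$ and let $E$ be the unit matrix. Write $A=[a_{ij}]=F'(x^*)$, and let $-A_T$ be the strictly lower triangular part of $A$. As in [11], we assume throughout that $a_{ii}>0$ for all $i$. Set
$$P_i=\sum_{j\ne i}|a_{ij}|,\qquad P_i'=\sum_{j<i}|a_{ij}|,\qquad Q_i=\max_{j\ne i}|a_{ji}|,\qquad r_i=a_{ii}-P_i .$$

For $W=\operatorname{diag}(w_1,\dots,w_n)$ with all $w_i>0$, set
$$d_i=a_{ii}w_i,\qquad l_i=\sum_{j<i}|a_{ij}|w_j,\qquad u_i=\sum_{j>i}|a_{ij}|w_j .$$
The matrix $AW$ is *strictly diagonally dominant* (SDD) if $d_i>l_i+u_i$ for all $i$. We use the norm $\|v\|_W=\max_i|v_i|/w_i$ and the matrix norm it induces. In bounds for weights and parameters, an empty minimum is $+\infty$ and an empty maximum is $-\infty$.

The following definition lists the hypotheses and weights of Theorems 4–7 of [11], in that order.

**Definition 1.** *The four classes of matrices $A$ are:*

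* **(a)** *$a_{ii}\ge P_i$ and $a_{ii}>P_i'$ for all $i$;*
* **(b)** *$r_p\le0$ for some $p$, and $a_{ii}a_{jj}>P_iP_j$ for all $i\ne j$;*
* **(c)** *for some $p$, $a_{pp}(r_j+|a_{jp}|)>P_p|a_{jp}|$ for all $j\ne p$;*
* **(d)** *$r_p\le0$ for some $p$, $a_{ii}>\min\{P_i,Q_i\}$ for all $i$, and $r_i+r_j>0$ for all $i\ne j$.*

*In class* (a), *$W$ is called admissible if*
$$\frac1{a_{ii}}\Big(P_i'+\sum_{j>i}|a_{ij}|w_j\Big)<w_i<1,\qquad i=n,\dots,1. \tag{1}$$
*In classes* (b)–(d), *$W$ is called admissible if $w_j=1$ for $j\ne p$ and*
$$\frac{P_p}{a_{pp}}<w_p<1+\min\Big\{\frac{r_j}{c_j}:\ j\ne p,\ c_j>0\Big\}, \tag{2}$$
*where $c_j=|a_{jp}|$ in* (b) *and* (c), *and $c_j=Q_p$ in* (d).

Class (a) is due to Beauwens [1], the product condition in (b) to Ostrowski [16], and condition (c) to Dashnic and Zusmanovich. See [7] for the last condition and its known relation to (b).

## 3. On the local convergence of the VAOR–Newton method

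Let $f_1,\dots,f_n$ be the components of $F$. Let $\varphi_1,\dots,\varphi_n$ be real functions on $V$ that are positive and continuous at $x^*$. The VAOR–Newton method is $x^{k+1}=Gx^k$, where $Gx=x-\omega g(x)$ and the components of $g$ are computed successively from
$$g_i(x)=\frac{f_i}{\varphi_i}\big(x_1-\sigma g_1(x),\dots,x_{i-1}-\sigma g_{i-1}(x),\,x_i,\dots,x_n\big).$$
This is iteration (2) of [11], whose auxiliary vector is $z^{k+1}=x^k-\sigma g(x^k)$. The method *converges locally* if, for every $x^0$ near $x^*$, the iterates are defined and tend to $x^*$.

Write $\phi_i=\varphi_i(x^*)$ and $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_n)$. Since $f_i(x^*)=0$,
$$(f_i/\varphi_i)(x^*+v)=(Av)_i/\phi_i+o(\|v\|).$$
By induction on $i$ and the chain rule, $g_i$ is defined near $x^*$, vanishes at $x^*$ and is differentiable there. Moreover, $\delta=g'(x^*)v$ satisfies
$$\phi_i\delta_i=(Av)_i-\sigma\sum_{j<i}a_{ij}\delta_j .$$
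Hence $Gx^*=x^*$, and $G'(x^*)$ equals
$$M(\sigma,\omega)=E-\omega(\Phi-\sigma A_T)^{-1}A. \tag{3}$$
For $y=M(\sigma,\omega)v$ we have $\omega\delta=v-y$, so the equations for $\delta$ give
$$\phi_iy_i=(\phi_i-\omega a_{ii})v_i-\sum_{j<i}a_{ij}\big(\sigma y_j+(\omega-\sigma)v_j\big)-\omega\sum_{j>i}a_{ij}v_j. \tag{4}$$

Ostrowski's theorem [15, 10.1.3] states that if a map $G$ is Fréchet differentiable at a fixed point $x^*$ interior to its domain, and the spectral radius $\rho(G'(x^*))$ is less than 1, then the iteration of $G$ converges locally to $x^*$. It is therefore enough to prove $\rho(M(\sigma,\omega))<1$.

With $b_i=\phi_iw_i$, the parameter bounds of [11] are
$$t=\min_{i\in N}\frac{2b_i}{d_i+l_i+u_i},$$
$$\alpha(\omega)=\max_{i:\ l_i>0}\frac{-\omega(d_i-l_i-u_i)+2\max\{0,\omega d_i-b_i\}}{2l_i},$$
$$\beta(\omega)=\min_{i:\ l_i>0}\frac{\omega(d_i+l_i-u_i)+2\min\{0,b_i-\omega d_i\}}{2l_i}.$$

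**Theorem 1.** *Let $W$ have positive diagonal, let $AW$ be SDD, and let $0<\omega<t$. Then $\alpha(\omega)<0<\omega<\beta(\omega)$, and $\|M(\sigma,\omega)\|_W<1$ for every real $\sigma$ with $\alpha(\omega)\le\sigma\le\beta(\omega)$.*

*Proof.* Put
$$m_i=b_i-|b_i-\omega d_i|-\omega u_i=\min\{\omega d_i,\ 2b_i-\omega d_i\}-\omega u_i .$$
Both entries of the minimum exceed $\omega(l_i+u_i)$, the first by dominance and the second because $\omega<t$. Thus $m_i>\omega l_i$.

The numerators in $\alpha(\omega)$ and $\beta(\omega)$ are $\omega l_i-m_i$ and $\omega l_i+m_i$. This proves the first assertion. It also shows that the hypothesis on $\sigma$ means $|2\sigma-\omega|\,l_i\le m_i$ for all $i$. Consequently
$$(|\sigma|+|\omega-\sigma|)\,l_i=\max\{\omega,|2\sigma-\omega|\}\,l_i\le m_i . \tag{5}$$
If $\sigma l_i=0$, the left side equals $\omega l_i$, so (5) is strict.

Let $\|v\|_W=1$ and $y=M(\sigma,\omega)v$. We show by induction that $|y_i|<w_i$. If this holds for all $j<i$, then (4) and (5) give
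$$
\begin{aligned}
\phi_i|y_i|&\le|b_i-\omega d_i|+\omega u_i+|\omega-\sigma|\,l_i+|\sigma|\sum_{j<i}|a_{ij}||y_j|\\
&\le b_i-m_i+(|\sigma|+|\omega-\sigma|)\,l_i\\
&\le b_i=\phi_iw_i .
\end{aligned}
$$
The second inequality is strict if $\sigma l_i\ne0$, and the third is strict if $\sigma l_i=0$. So $|y_i|<w_i$. Hence $\|y\|_W<1$, and compactness of the unit sphere completes the proof. □

**Theorem 2.** *In each of the classes* (a)–(d) *an admissible $W$ exists. Every admissible $W$ has positive diagonal and makes $AW$ SDD.*

*Proof.* In class (a), suppose that $w_{i+1},\dots,w_n\in(0,1)$ have been chosen. The bracket in (1) either equals $P_i'$ or is less than $P_i$. It is therefore less than $a_{ii}$, so $w_i$ can be chosen, and every choice lies in $(0,1)$. Since all weights are less than 1, the bracket is at least $l_i+u_i$. Thus (1) gives $d_i>l_i+u_i$.

In the other classes put $s=P_p/a_{pp}\ge0$. We claim that
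$$r_j>(s-1)c_j,\qquad j\ne p. \tag{6}$$

* In (c), this is the hypothesis divided by $a_{pp}$.
* In (b), $s\ge1$ and $a_{jj}>sP_j$, so $r_j>(s-1)P_j\ge(s-1)c_j$.
* In (d), $s\ge1$, which forces $a_{pp}>Q_p$. So $r_j>-r_p=(s-1)a_{pp}\ge(s-1)c_j$.

By (6), the interval (2) is nonempty. For $w_p$ in this interval and $j\ne p$,
$$(w_p-1)|a_{jp}|\le(w_p-1)c_j<r_j .$$
The first relation is an equality in (b) and (c), and follows from $w_p>1$ in (d). The second follows from (2) if $c_j>0$ and from (6) if $c_j=0$. Together they say that row $j$ of $AW$ is strictly dominant. Row $p$ is strictly dominant because $w_p>s$. □

We can now prove Herceg's theorem.

**Theorem 3** ([11, Theorem 8]). *Let $F$ be Fréchet differentiable at an interior zero $x^*$, let $A=F'(x^*)$ have positive diagonal, and let each $\varphi_i$ be positive and continuous at $x^*$. Let $A$ belong to one of the classes* (a)–(d) *and let $W$ be admissible. More generally, let $W$ be any diagonal matrix with positive diagonal for which $AW$ is SDD. Put $\rho_\sigma=\rho(M(\sigma,\sigma))$. Then the VAOR–Newton method converges locally in each of the following regions:*

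* **(i)** $0\le\sigma<t$ *and* $0<\omega<\max\{t,\ 2\sigma/(1+\rho_\sigma)\}$;
* **(ii)** $\alpha(\omega)<\sigma<0$ *and* $0<\omega<t$;
* **(iii)** $t\le\sigma\le\beta(\omega)$ *and* $0<\omega<t$.

The matrix $H(\sigma,\omega)$ of [11] is $W^{-1}M(\sigma,\omega)W$, so $\rho_\sigma$ is the number denoted there by $\rho_{\sigma,\sigma}$.

*Proof.* By Theorem 2, $AW$ is SDD in all cases. Theorem 1 gives $\rho(M(\sigma,\omega))<1$ in (ii), in (iii), and whenever $0\le\sigma\le\omega<t$ with $\omega>0$.

In the rest of (i) we have $\omega<\sigma$ or $t\le\omega<2\sigma/(1+\rho_\sigma)$. Then $0<\sigma<t$, so $\rho_\sigma<1$ by the case just proved. In both alternatives $\theta=\omega/\sigma$ therefore satisfies $0<\theta<2/(1+\rho_\sigma)$. By (3), $M(\sigma,\omega)=(1-\theta)E+\theta M(\sigma,\sigma)$, and so
$$\rho(M(\sigma,\omega))\le|1-\theta|+\theta\rho_\sigma=\max\{1-\theta(1-\rho_\sigma),\ \theta(1+\rho_\sigma)-1\}<1 .$$
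Ostrowski's theorem now applies in all three regions. □

The choice $W=E$ gives the theorem for SDD Jacobians that is quoted as [11, Theorem 3]. For affine $F$ and $\varphi_i=a_{ii}$ we obtain the corresponding regions for the linear AOR method. Theorem 1 also allows $\sigma=\alpha(\omega)$ in (ii) when this bound is finite.

Rows with $l_i=0$ are omitted from $\alpha$ and $\beta$, since the quotients are undefined there. Apart from this convention and notation, our statement differs from the printed one in three places. The following examples, which are not part of the proof, show that the literal reading is false in each place.

**The bracket in $\alpha$.** In [11, Theorem 8] the factor $-\omega$ also multiplies the term $2\max\{\cdot\}$. We have placed the bracket as in [11, Theorem 3]. Take $Fx=Ax$ and
$$A=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},\qquad \varphi_i=1,\qquad \omega=\frac54,\qquad\sigma=-\frac{11}{40}.$$
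Here $W=E$ is admissible in class (c), $t=4/3$, and the printed condition is $-5/4<\sigma<0$. But
$$2(\Phi-\sigma A_T)-\omega A=\begin{pmatrix}3/4&5/8\\9/10&3/4\end{pmatrix}$$
is singular, so $M(\sigma,\omega)$ has the eigenvalue $-1$.

**The definition of $Q_i$.** It is printed in [11] as a row maximum, but is used as a column maximum in the proof of Theorem 7 there. We have taken the column maximum. With the row maximum, the matrix
$$A=\begin{pmatrix}3&-2&-2\\-6&8&0\\-6&0&8\end{pmatrix}$$
would belong to class (d), with $4/3<w_1<2$. It annihilates $(4,3,3)^T$, so for $Fx=Ax$ the iteration has other fixed points arbitrarily near $x^*=0$.

**Continuity of $\varphi_i$ at $x^*$.** This assumption is tacit in the derivative formula of [11], and we use it only to derive that formula. It cannot simply be dropped. Let $Fx=x$, $\varphi_i(0)=1$, $\varphi_i(x)=1/3$ for $x\ne0$, and $\sigma=\omega=1$. Then $t=2$ and (i) holds, but $Gx=-2x$.
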